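# KL divergence of beam search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Kullback–Leibler divergence from a generative model to the output of reward-guided beam search. Suppose the search runs for $T$ steps, keeps $k$ prefixes and samples $b$ continuations of each, so that it draws $n=kb$ samples per step. If the score is a sum of step rewards with a common continuous distribution, then the KL divergence is $\log k+T\log b$, up to a relative error of $O\big((\log\log n)^2/\log n\big)$. The implied constant is absolute, and no moment or tail condition is needed. For all $k$, $b$ and $T$, the error bound is optimal apart from the factor $(\log\log n)^2$. The same rate of $\log b$ per step holds for wide beams with discrete rewards, provided that every reward value has probability less than $1/b$. Measured in KL divergence, beam search therefore optimizes about as hard as best-of-$kb^T$ sampling.

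## 1 Introduction

The amount of optimization applied to a language model is often measured by the KL divergence from the original distribution $P$ to the optimized one. For best-of-$n$ sampling with continuous scores, this equals $\log n-\frac{n-1}{n}$, whatever the model and the reward [Stiennon et al., 2020, Hilton, 2023]. Because the formula is distribution-free, it gives a common scale on which best-of-$n$ can be compared with reinforcement learning [Gao et al., 2023].

Inference-time methods now also score partial responses. A basic example is *beam search* [Snell et al., 2024], which holds $k$ prefixes, samples $b$ next steps for each, and keeps the best $k$ of the $n=kb$ results. After $T$ steps it has chosen one of $N=kb^T$ potential responses, so its KL divergence is at most $\log N$. But it generates only $nT$ steps, and the fate of each prefix depends on all of its competitors. We show that $\log N$ is nevertheless the right answer for every continuous distribution of step rewards. Write the KL divergence as $\log N-\varepsilon$.

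- In Section 2, we define the model and explain why the invariance argument for best-of-$n$ is unavailable. We show that $\varepsilon\ge\frac{N-1}{N}$ for arbitrary scores.
- In Section 3, we give the main result. For continuous step rewards,
$$\varepsilon\le C(\log\log n)^2\,\frac{\log N}{\log n}$$
with $C$ an absolute constant. For all $k$, $b$ and $T$, some reward distribution has $\varepsilon\ge\frac1{160}\frac{\log N}{\log n}$.
- In Section 4, we allow reward values to have probability up to $p_{\max}<1/b$. Atoms are compared with $1/b$ rather than $1/n$, so repetitions among the $n$ samples of a step can be frequent.

Beirami et al. [2025] and Mroueh [2024] show that the best-of-$n$ formula is an upper bound in general. Beirami et al. also give an upper bound for blockwise best-of-$n$ [Mudgal et al., 2024], which is the case $k=1$. Yang et al. [2024] compare best-of-$n$ with KL-constrained reinforcement learning for memoryless models and additive rewards. Recent analyses of beam search concern its regret [He et al., 2026] and its overestimation bias [Dalal et al., 2026].

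The scores in the beam form a branching random walk with selection [Brunet and Derrida, 1997]. For $b=2$, Bérard and Gouéré [2010] find its speed under exponential moment assumptions. For a fixed distribution satisfying their assumptions, their theorem and inequality (1) below already give a long-run KL divergence of $\log 2-O(1/\log^2k)$ per step. That argument is not uniform in the distribution, and gives nothing without an exponential moment. With polynomial tails the walk moves by a different mechanism, on a different time scale [Bérard and Maillard, 2014]. Our proof treats all tails together and never estimates the speed.

## 2 Failure of monotonic invariance

A response is a sequence $y=(y_1,\dots,y_T)$ of steps, sampled from $P$ one at a time. Step $t$ receives a real reward $\xi_t$, which is a function of $y_1,\dots,y_t$. The *score* of a prefix is the sum of its rewards. We say that the *rewards have law* $\mu$ if, for every $t$ and every prefix $y_1,\dots,y_{t-1}$, the conditional distribution of $\xi_t$ is $\mu$.

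The steps themselves may depend on one another arbitrarily. Any reward with continuous conditional distributions can be brought into this form by replacing it with its conditional quantile.

**Definition.** Let $k\ge1$, $b\ge2$ and $T\ge1$, and put $n=kb$ and $N=kb^T$. Take $k$ trees of depth $T$ in which every internal vertex has $b$ children. The roots carry the empty prefix, and each child extends its parent's prefix by an independently sampled step. The *beam* at time $0$ consists of the roots. The *candidates* at time $t$ are the $n$ children of the previous beam, and the $k$ highest-scoring candidates form the new beam. Ties are broken by a fixed ordering of the vertices, and duplicates are not merged. We write $Q$ for the distribution of the best response in the final beam, and
$$\varepsilon=\log N-D_{\mathrm{KL}}(Q\parallel P).$$

If the rewards have law $\mu$, then the rewards at the non-root vertices are i.i.d. We write $\xi$ for a sample from $\mu$ and $S_\ell$ for a sum of $\ell$ independent samples.

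Best-of-$n$ is unchanged by an increasing transformation of the rewards, which reduces the continuous case to a calculation for the uniform distribution. Beam search compares sums, and their order is not preserved by such transformations. In place of an exact calculation, we use the Donsker–Varadhan inequality
$$D_{\mathrm{KL}}(Q\parallel P)\ge\mathbb E_Q[g]-\log\mathbb E_P[e^g].\tag{1}$$

One direction requires no assumptions.

**Proposition 1.** *For any scores, $D_{\mathrm{KL}}(Q\parallel P)\le\log N-\frac{N-1}{N}$.*

*Proof.* Each leaf has distribution $P$, so $g=\log\frac{dQ}{dP}$ exists and is at most $\log N$.

Fix a set of responses, and let $\pi$ be its conditional probability given the prefix at some vertex. If that vertex has $d$ leaves below it, then they all miss the set with conditional probability at least $(1-\pi)^d$. This follows by induction from the leaves, because $(\mathbb E(1-\pi')^d)^b\ge(1-\mathbb E\pi')^{bd}$ by Jensen's inequality. Hence the maximum of $g$ over all leaves is stochastically at most its maximum over $N$ independent responses.

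Let $\tilde g$ be the quantile function of $g$ under $P$, let $U$ be uniform on $[0,1]$, and let $U_{(N)}$ be the maximum of $N$ independent copies of $U$. Then $\mathbb Ee^{\tilde g(U)}=1$. By (1) and the max-of-$N$ formula [Hilton, 2023, Proposition 1],
$$\mathbb E_Q[g]\le\mathbb E\,\tilde g(U_{(N)})\le D_{\mathrm{KL}}(U_{(N)}\parallel U)=\log N-\frac{N-1}{N}.\qquad\square$$

The other direction does require an assumption. Take $\xi_t=c^{-t}U_t$, where the $U_t$ are independent and uniform, and let $c\to\infty$. Prefixes are then compared lexicographically, so the output is best-of-$n$ at the first step and best-of-$b$ at each later step. Each step contributes at least $\frac12$ to $\varepsilon$, however wide the beam is. Independent rewards are therefore not enough, and the proof must use their common law.

## 3 The continuous case

**Theorem 1.** *There is an absolute constant $C$ such that, if $n\ge3$ and the rewards have an atomless law $\mu$, then*
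$$D_{\mathrm{KL}}(Q\parallel P)=\log k+T\log b-\varepsilon\qquad\text{with}\qquad\frac{N-1}{N}\le\varepsilon\le C(\log\log n)^2\,\frac{\log N}{\log n}.$$

When $T=1$ or $k=1$, the best-of-$n$ formula gives exactly $\varepsilon=\frac{n-1}{n}\cdot\frac{\log N}{\log n}$. The theorem says that no choice of parameters or rewards makes the error much larger than this. An error of this order also occurs for all parameters. Our example follows the takeover mechanism described by Bérard and Maillard [2014].

**Proposition 2.** *For all $k$, $b$ and $T$, there is an absolutely continuous $\mu$ for which $\varepsilon\ge\frac1{160}\frac{\log N}{\log n}$.*

*Proof.* Put $h=\lceil\log_bn\rceil$ and $q=1/(6hn)$. Let a reward be uniform on $[0,1]$, plus an independent *jump* of size $T$ that occurs with probability $q$. Among prefixes of equal length, one with more jumps scores higher. So if some candidate has at least $j$ jumps, then $h$ steps later the entire beam does.

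Take $J=\lfloor T/(3h)\rfloor$ disjoint blocks of $3h$ steps, and let $V(y)$ count the blocks in which the response $y$ has no jump. Condition on a given leaf carrying $y$. Suppose that its ancestor is in the beam at the start of one of those blocks. After $h$ steps, every beam member has at least as many jumps as that ancestor. If any other candidate jumps during the next $h$ steps, then the leaf's ancestor is eliminated by the end of the block. The leaf is therefore output with conditional probability at most $(1-q)^{(n-1)hV(y)}$. Summing over leaves gives
$$\frac{dQ}{dP}(y)\le Ne^{-q(n-1)hV(y)}\le Ne^{-V(y)/12}.$$
The probability that any candidate jumps during a given block is at most $3hnq=\frac12$. Hence $\mathbb E_QV\ge J/2$ and $\varepsilon\ge J/24$. Also $\varepsilon\ge\frac12$ by Proposition 1. Since $h\le2\log_bn$,
$$\frac{\log N}{\log n}\le1+\frac{2T}{h}\le7+6J\le158\,\varepsilon.\qquad\square$$

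Here is the idea behind Theorem 1. Define the *rank* of a beam member as the number of members whose score is at least its own. Let $r_t$ be the rank of the output's ancestor at time $t$, so that $r_0=k$ and $r_T=1$. Suppose that the ancestor gains $s$ over the next $\ell$ steps. There are $r_tb^\ell$ paths that start at least as high, which suggests
$$r_{t+\ell}\gtrsim r_t\,b^\ell\,\mathbb P(S_\ell\ge s).\tag{2}$$
Summed over consecutive intervals, the logarithms of the ranks telescope, and the quantities $-\log\mathbb P(S_\ell\ge s)$ add up to about $\log N$ or more. Under $P$, each of these quantities is a standard exponential variable, whatever $\mu$ is. This makes their sum a distribution-free test function for (1).

The difficulty is that (2) is a statement about expected counts in an unpruned tree. The competing paths may be pruned along the way, and their expected number may come from events too rare to occur. The following lemma is our tool for both problems. Its recursion describes an infinitely wide beam, as in the hydrodynamic limit of Durrett and Remenik [2011].

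**Lemma 1.** *Let $\mu$ be any distribution on $\mathbb R$, let $\beta>0$ and let $0<\alpha\le1$. Define*
$$u_0(z)=\alpha\mathbf 1\{z\le0\},\qquad u_{j+1}(z)=\min\big(1,\ \beta\,\mathbb E\,u_j(z-\xi)\big).$$
*Then for all $\ell\ge1$ and $s\in\mathbb R$,*
$$u_\ell(s)\ge\min\left(1,\ \frac{\alpha\beta^\ell\,\mathbb P(S_\ell\ge s)}{(2\ell)^{12}}\right).$$

The proof uses rotations, as do the cycle lemma [Spitzer, 1956] and its applications to branching random walks [Addario-Berry and Reed, 2009]. Those arguments rotate partial sums. We rotate log-likelihood ratios, and replace additivity with a pointwise form of the submodularity of entropy.

*Proof.* Write $u=u_\ell(s)$, $p=\mathbb P(S_\ell\ge s)$ and $Z=\beta^\ell p$. We may assume that $u<1$, $p>0$ and $u\le\alpha Z/(4\ell)$, since otherwise there is nothing to prove.

For $1\le j<\ell$, call $(x_1,\dots,x_j)$ a *word* if $j$ is the first index at which $u_{\ell-j}(s-x_1-\dots-x_j)=1$. Let $w_j$ be $\beta^j$ times the probability that $j$ independent rewards form a word. Unrolling the recursion until it first takes the value $1$ gives
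$$u=\sum_{j<\ell}w_j+\alpha\beta^\ell\,\mathbb P(S_\ell\ge s\text{ and no prefix is a word}).\tag{3}$$
In particular $u>0$. Call a concatenation of words a *sentence*, and let $a_j$ be $\beta^j$ times the probability that $j$ independent rewards form a sentence. With $a_0=1$ we have $a_j\le\sum_{i\le j}w_ia_{j-i}$. Since $\sum_iw_i\le u<1$, induction gives $a_j\le u$ for all $j\ge1$.

Let $X$ consist of $\ell$ independent rewards conditioned to have sum at least $s$. Index them modulo $\ell$, so that the law of $X$ is invariant under rotation. For a set $I$ of indices, let $f_I$ be the density of $X_I$ with respect to $\mu^I$, evaluated at $X_I$. This equals $1$ for the empty set and $1/p$ for the full set. An *arc* is an interval $(i,j]$ of indices with $0\le j-i\le\ell$. Put $M=4\ell^3$. Each of the following statements fails with probability at most $\frac14$.

**(a)** *A word begins at every position of $X$.* By (3), this fails at a given position with probability at most $u/(\alpha Z)\le1/(4\ell)$.

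**(b)** *Every nonempty arc $J$ on which $X$ is a sentence has $f_J\ge\beta^{|J|}/(Mu)$.* For each of the $\ell^2$ arcs, failure has probability at most $a_{|J|}/(Mu)\le1/M$.

**(c)** *Every two nonempty arcs $I=(h,i]$ and $J=(i,j]$ satisfy $f_If_J\le Mf_{I\cup J}f_{I\cap J}$.* Integrating first over the coordinates in $I\setminus J$ shows that
$$\mathbb E\,\frac{f_If_J}{f_{I\cup J}f_{I\cap J}}\le\int_{f_{I\cap J}>0}\frac{f_If_J}{f_{I\cap J}}\,d\mu^{I\cup J}\le1.$$
Now apply Markov's inequality to each of the $\ell^3$ pairs.

Fix an outcome for which (a), (b) and (c) hold and every $f_I$ is positive. Let $\psi(I)=\log f_I+\frac{|I|}{\ell}\log p$, which vanishes on the empty and full sets. Let $H(i)$ be the maximum of $\psi$ over arcs ending at $i$. We claim that every nonempty arc $J=(i,j]$ satisfies
$$\psi(J)\le H(j)-H(i)+\log M.\tag{4}$$
Choose a nonempty arc $I$ attaining $H(i)$. If $|I|+|J|\le\ell$, then $I\cap J$ is empty and $I\cup J$ is an arc ending at $j$. Otherwise $I\cup J$ is full and $I\cap J$ is an arc ending at $j$. In both cases (c) gives (4).

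By (b) and (4), every nonempty arc $J=(i,j]$ carrying a sentence satisfies
$$\frac{|J|}{\ell}\log Z\le\log(M^2u)+H(j)-H(i).\tag{5}$$
By (a), the periodic sequence $X_1,X_2,\dots$ can be split into words. Group these greedily into sentences of length at most $\ell$, so that any two consecutive sentences have total length greater than $\ell$. Average (5) over a growing number of consecutive sentences. The terms in $H$ telescope and are bounded, so we obtain $Z^\eta\le M^2u$ for some $\eta\in[\frac12,1]$.

If $Z\le1$, this gives $Z\le M^2u$. If $Z>1$, it gives $Z\le M^4u^2$. In either case $Z\le M^4u\le(2\ell)^{12}u$. $\square$

The passage from Lemma 1 to a finite beam is the same with or without atoms, and is carried out in Appendix A.

The uniformity in Theorem 1 has several uses. The law $\mu$ may vary from prompt to prompt. Products of positive rewards are covered by taking logarithms. The theorem also holds if prefixes are ranked by their smallest reward, with ties broken by the second smallest, and so on. To see this, apply it to the rewards $-e^{-c\xi_t}$ and let $c\to\infty$. The two searches have the same output with probability tending to $1$, and their densities are bounded by $N$, so the KL divergences converge.

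## 4 The discrete case

Now let $\mu$ be arbitrary, and let $p_{\max}$ be the largest probability that it gives to one value. The final rank $r_T\le k$ counts the members of the final beam that share the top score.

**Theorem 2.** *There is an absolute constant $C$ such that, if $n\ge3$ and the rewards have a law $\mu$ with $bp_{\max}<1$, then*
$$\frac{N-1}{N}\le\varepsilon\le\mathbb E\log r_T+C\left((\log\log n)^2+\log\frac1{1-bp_{\max}}\right)\frac{\log N}{\log n}.$$

Theorem 1 is the case $p_{\max}=0$, in which $r_T=1$ almost surely. In general, ties at the end cost at most $\log k$, and this cost does not grow with $T$. So for fixed $b$ and $\mu$,
$$\lim_{k\to\infty}\ \limsup_{T\to\infty}\left|\frac{D_{\mathrm{KL}}(Q\parallel P)}{T}-\log b\right|=0.$$
The hypothesis cannot be relaxed to $p_{\max}\le1/(b-1)$. Indeed, if each step is uniform on $b-1$ values with distinct rewards, then every distribution of responses has KL divergence at most $T\log(b-1)$.

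The constant $C$ from our proof is large, so the theorems describe scaling and are not numerical estimates for small beams. We do not know whether the factor $(\log\log n)^2$ can be removed.

## A Proof for finite beams

We prove the upper bound on $\varepsilon$ in Theorem 2. Since $\varepsilon\le\log N$, we may enlarge $C$ and assume that $n$ exceeds a sufficiently large absolute constant. Put
$$L=\log n,\qquad R=L^3,\qquad\lambda=20\log L,\qquad K=\lceil6\log L\rceil,\qquad A=\log\frac1{1-bp_{\max}},$$
and let $m=\max(1,\lfloor\frac12\log_bk\rfloor)$. Then $\frac15\log_bn\le m\le L$ and $b^m\le n$. If $m\ge2$, then also
$$b^m\le\sqrt k,\qquad b\le k^{1/4},\qquad k\ge n^{4/5}.$$
Divide the $T$ steps into $\lceil T/m\rceil\le6\log N/\log n$ *windows* of at most $m$ consecutive steps.

Suppose that a path gains total reward $s$ over an interval of $\ell\le m$ steps. Define the *cost* $G$ and the *surplus* $\sigma$ of the interval by
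$$G=\min\big(2L,\,-\log\mathbb P(S_\ell\ge s)\big),\qquad\sigma=\ell\log b-G.$$
If $G=2L$, then $\sigma\le-L\le-\log k$. Otherwise $e^\sigma=b^\ell\,\mathbb P(S_\ell\ge s)$.

For i.i.d. rewards, $e^G$ is stochastically at most $\min(e^{2L},1/U)$ with $U$ uniform, so $\mathbb Ee^G\le1+2L$. An interval of at most $m$ steps has at most $m^j$ partitions into at most $j$ subintervals. If $\Gamma_j$ is the largest total cost of such a partition, then
$$\mathbb E\,e^{\Gamma_j}\le\big(m(1+2L)\big)^j\le(3L^2)^j\qquad\text{for i.i.d. rewards.}\tag{6}$$

We first record two facts about unpruned trees.

**Lemma 2.** *Let $Y$ count the descendants $\ell$ generations below a given vertex whose score exceeds that vertex's score by at least $s$. Let $\delta>0$, $\gamma=1-e^{-2\delta b/(b-1)}$ and $0<\theta\le\gamma$. Then*
$$1-\mathbb E(1-\theta)^Y\ge\min\left(\gamma,\ \frac{\theta e^{-\delta\ell}b^\ell\,\mathbb P(S_\ell\ge s)}{(2\ell)^{12}}\right).$$

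*Proof.* Call the left side $v_\ell(s)$. Then $v_0(z)=\theta\mathbf 1\{z\le0\}$ and $v_{j+1}(z)=F(\mathbb E\,v_j(z-\xi))$, where $F(w)=1-(1-w)^b$. Put $\rho=e^{-2\delta/(b-1)}$. By the AM–GM inequality,
$$\beta:=\frac{\gamma}{1-\rho}=1+\rho+\dots+\rho^{b-1}\ge be^{-\delta}.$$
The function $F$ is increasing and concave on $[0,1]$, with $F(0)=0$ and $F(\gamma/\beta)=\gamma$. Hence $F(w)\ge\min(\gamma,\beta w)$. By induction, $v_j/\gamma$ is at least the function $u_j$ of Lemma 1 with $\alpha=\theta/\gamma$. $\square$

We use Lemma 2 only with $\delta\ge1/L$, in which case $\gamma\ge1/L$.

Say that one population *dominates* another if, for every $z$, it has at least as many members with score at least $z$. The next lemma is the standard monotone coupling [Bérard and Gouéré, 2010, Lemma 1], together with a version for a distinguished path.

**Lemma 3.** *Condition on the search up to time $t$.*

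*(i) Choose $r$ beam members, with $rb^\ell\le k$. The search can be coupled with $r$ independent unpruned trees started from their scores, so that the beam dominates the trees' current generation until time $t+\ell$.*

*(ii) Suppose that $b^\ell\le k$. Choose a path of length $\ell$ descending from a beam member, and condition on its rewards. The search can be coupled with an unpruned tree containing that path so that, while the path remains in the beam, the other beam members dominate the other vertices in the tree's current generation.*

*Proof.* For (i), at each step give the children of the $i$th best tree vertex the same rewards as the children of the $i$th best beam member. By induction, the candidates dominate the next generation of the trees. That generation has at most $k$ vertices, so the best $k$ candidates still dominate it.

For (ii), do the same with the vertices off the path. Also give the $b-1$ other children of the current path vertex the same rewards in both processes. If the next path vertex survives, the remaining $k-1$ places go to the best off-path candidates. The tree has at most $k-1$ off-path vertices in that generation, so domination persists. $\square$

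Now fix a window. A *lineage* over a subinterval $(t,t']$ of the window is a descending path of beam members at times $t,\dots,t'$. We write $r_t,\dots,r_{t'}$ for its ranks, $\ell=t'-t$ for its length and $\sigma$ for its surplus. The next three lemmas give versions of (2) for three ranges of ranks. Each holds simultaneously for all lineages, so it applies to the output's lineage even though that is chosen with hindsight.

**Lemma 4** (large final rank, or a single step). *With probability at least $1-1/L$, every lineage with $r_{t'}\ge b^{\ell-1}$ satisfies*
$$\sigma\le\log(r_{t'}/r_t)+\lambda+A.$$

*Proof.* Let $c_j(z)$ count the beam members at time $j$ with score at least $z$. Given that beam, the number of new candidates with score at least $z$ is a sum of independent indicators. Its mean is $\phi(z)=b\,\mathbb E_\xi\,c_j(z-\xi)$, which is non-increasing and left-continuous in $z$.

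A sum $B$ of independent indicators with mean at least $i$ satisfies $\mathbb Ee^{-B/L}\le\exp\big(-i(1-1/L)/L\big)$, and therefore
$$\mathbb P\big(B\le(1-1/L)i-L^3\big)\le e^{-L^2}.$$
For each integer $1\le i\le n$, apply this at the largest $z$ with $\phi(z)\ge i$, if there is one. For a general $z$, use $i=\lfloor\phi(z)\rfloor$ and monotonicity. Outside an event of probability $mne^{-L^2}\le1/L$, we obtain
$$c_{j+1}(z)\ge\min\big(k,\ (1-1/L)\,b\,\mathbb E_\xi\,c_j(z-\xi)-2L^3\big)\tag{7}$$
for all $z$ and all steps in the window.

Assume (7), and take a lineage with initial score $x$, so that $c_t(x+z)\ge r_t\mathbf 1\{z\le0\}$. We claim that
$$c_{t'}(x+z)<k\quad\Longrightarrow\quad r_tb^\ell\,\mathbb P(S_\ell\ge z)\le L^{13}\big(c_{t'}(x+z)+4L^3b^{\ell-1}\big).\tag{8}$$
For $\ell=1$, this is immediate from (7). For $\ell\ge2$, let $\Delta_0=0$ and $\Delta_{j+1}=b\Delta_j+2L^3$. Since $m\ge2$, we have $\Delta_j\le4L^3b^{\ell-1}\le k/L$ for $j\le\ell$. By (7), the functions
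$$\tilde u_j(z)=\frac{c_{t+j}(x+z)+\Delta_j}{k+\Delta_j}$$
satisfy $\tilde u_{j+1}(z)\ge\min(1,\beta\,\mathbb E_\xi\,\tilde u_j(z-\xi))$ with $\beta=(1-1/L)^2b$. They are therefore at least the functions of Lemma 1 with $\alpha=r_t/k$. The hypothesis of (8) says that $\tilde u_\ell(z)<1$. Since $\beta^\ell\ge b^\ell/8$ and $8(2L)^{12}\le L^{13}$, the claim follows.

Let $s$ be the lineage's gain. If $r_{t'}<k$, take $z=s$ in (8) to obtain
$$r_tb^\ell\,\mathbb P(S_\ell\ge s)\le5L^{16}r_{t'}.$$
If $r_{t'}=k$, then (8) applies to every $z>s$. Letting $z$ decrease to $s$ gives the same bound with $\mathbb P(S_\ell>s)$ on the left.

It remains to account for ties in this second case. Choose $a$ with $\kappa:=\mathbb P(\xi>a)\le1/b\le\mathbb P(\xi\ge a)$, so that $\kappa\ge1/b-p_{\max}$. All $\ell$ rewards exceed $a$ with probability at most $b^{-\ell}$. For each $i$,
$$\mathbb P(S_\ell=s,\ \xi_i\le a)\le p_{\max}\,\mathbb P(S_{\ell-1}\ge s-a)\le\frac{p_{\max}}{\kappa}\,\mathbb P(S_\ell>s).$$
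Hence $\mathbb P(S_\ell\ge s)\le b^{-\ell}+\ell e^A\,\mathbb P(S_\ell>s)$. Using $r_t\le k=r_{t'}$, we conclude that
$$r_tb^\ell\,\mathbb P(S_\ell\ge s)\le e^{\lambda+A}r_{t'}$$
in this case as well as the first. This proves the lemma unless $G=2L$, in which case $\sigma\le-\log k$ suffices. $\square$

**Lemma 5** (moderate initial rank). *Suppose that $m\ge2$. With probability at least $1-1/L$, every lineage and every integer $r$ with $R\le r\le\min(r_t,\sqrt k)$ satisfy*
$$\sigma\le\log(r_{t'}/r)+\lambda.$$

*Proof.* Fix $t$, $t'$, $r$ and a value $r'$ for the final rank, and put $q=e^\lambda r'/(rb^\ell)$. A violating lineage with gain $s$ has $\mathbb P(S_\ell\ge s)>q$, so we may assume that $q<1$. Choose $z$ with $\mathbb P(S_\ell>z)\le q\le\mathbb P(S_\ell\ge z)$. Then $s\le z$.

The lineage starts no higher than the $r$th best score $x$ at time $t$. So at time $t'$, at most $r'$ beam members have score at least $x+z$. By Lemma 3(i), this has probability at most $\mathbb P(Y_1+\dots+Y_r\le r')$, where the $Y_i$ are independent copies of the count in Lemma 2 at level $z$. Take $\delta=1/L$ and $\theta=1/(Lr')$. Markov's inequality bounds the probability by
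$$(1-\theta)^{-r'}\big(\mathbb E(1-\theta)^{Y_1}\big)^r\le2\exp\left(-\min\left(\frac rL,\ \frac{L^{19}}{e(2L)^{12}}\right)\right)\le2e^{-L^2}.$$
There are at most $L^2n^2$ choices of $t$, $t'$, $r$ and $r'$. $\square$

At small ranks there are too few competitors for a law of large numbers. We instead condition on one path and use the subtrees that branch off it, as in the spine method [Lyons et al., 1995].

**Lemma 6** (small rank throughout). *Suppose that $m\ge2$. With probability at least $1-1/L$, every lineage whose ranks are all less than $R$ can be partitioned into at most $K$ intervals of total surplus at most $7K\lambda$.*

*Proof.* Condition on the search up to time $t$. Fix a beam member, a path of length $\ell$ descending from it, and the rewards on that path. Number its vertices $0,\dots,\ell$, and write $\sigma(j,j')$ for the surplus between vertices $j$ and $j'$. Let $\sigma^*=\ell\log b-\Gamma_K$ be the least total surplus of a partition into at most $K$ intervals. For $0\le j<\ell$, define
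$$\delta_j=\max\left(\frac1L,\ \max_{j<j'\le\ell}\frac{\sigma(j,j')-\lambda}{j'-j}\right)\in[1/L,\,L],\qquad D=\sum_j\delta_j.$$

We first show that
$$\sigma^*\le K\lambda+\tfrac32D.\tag{9}$$
Build a partition from the right. Given the current right endpoint $j'>0$, put $d=\min_{i<j'}\delta_i$, and let $j$ be the least index with $\delta_j\le\frac32d$. Then
$$\sigma(j,j')\le\lambda+(j'-j)\delta_j\le\lambda+\tfrac32\sum_{j\le i<j'}\delta_i.$$
If $j>0$, continue with right endpoint $j$. The value of $d$ grows by a factor of more than $\frac32$ each time and stays in $[1/L,L]$. So at most $K$ intervals are used, which proves (9).

Next we bound the probability that the path stays in the beam with rank less than $R$. Work in the unpruned tree of Lemma 3(ii), and put $\theta=1/(2L^4)$. If $\delta_j=1/L$, set $Y_j=0$. Otherwise choose $j'$ attaining the maximum in the definition of $\delta_j$. Let $Y_j$ count the vertices of generation $j'$ whose last ancestor on the path is vertex $j$, and whose score is at least that of path vertex $j'$.

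In the second case, $\sigma(j,j')-\delta_j(j'-j)=\lambda$ and $\theta e^\lambda\ge(2L)^{12}$. So the minimum in Lemma 2, applied with $\delta=\delta_j$, equals $\gamma$. The count $Y_j$ uses $b-1$ of the $b$ independent child subtrees, which gives
$$\mathbb E(1-\theta)^{Y_j}\le(1-\gamma)^{(b-1)/b}=e^{-2\delta_j}.$$
In both cases, then, $\mathbb E(1-\theta)^{Y_j}\le e^{2/L-2\delta_j}$.

The $Y_j$ depend on disjoint subtrees, so they are independent. If the path stays in the beam with rank less than $R$, domination forces $\sum_jY_j\le\ell R\le L^4$. By Markov's inequality and (9), this has conditional probability at most
$$(1-\theta)^{-L^4}e^{2-2D}\le2e^2\exp\big(-\tfrac43(\sigma^*-K\lambda)\big).$$
When $\sigma^*>7K\lambda$, the right side is at most $2e^2e^{-K\lambda}e^{-\sigma^*}$.

Now average over the path's rewards. By (6), $\mathbb E\,b^\ell e^{-\sigma^*}\le(3L^2)^K$. There are $b^\ell$ paths from each beam member, fewer than $R$ members of rank less than $R$, and at most $L^2$ intervals. The probability of a violating lineage is therefore at most
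$$2e^2L^2R\,e^{-K\lambda}(3L^2)^K\le1/L.\qquad\square$$

*Proof of Theorem 2.* Fix a window $(t_0,t_1]$, and let $r_t$ denote the ranks of the output's lineage. Suppose that the conclusions of Lemmas 4–6 hold, or just that of Lemma 4 if $m=1$. We claim that the window has a partition into at most $K+4$ intervals of total surplus at most
$$\log(r_{t_1}/r_{t_0})+E,\qquad\text{where }E=7K\lambda+4\lambda+\log R+3A.\tag{10}$$
For $m=1$, this is Lemma 4. For $m\ge2$, we proceed in three stages, omitting empty intervals.

1. Let $\tau$ be the first time in $[t_0,t_1]$ with rank at most $\sqrt k$, or $t_1$ if there is none. If $\tau>t_0$, apply Lemma 4 to $(t_0,\tau-1]$ and to $(\tau-1,\tau]$. Their total surplus is at most $\log(r_\tau/r_{t_0})+2\lambda+2A$. If $\tau=t_1$, we are done.

2. Let $\tau'$ be the first time in $[\tau,t_1]$ with rank at least $R$, or $t_1$ if there is none. Put $r=\min(r_{\tau'},\lfloor\sqrt k\rfloor)$. If $\tau'=\tau$, then $r=r_\tau$ and this stage is empty. Otherwise, Lemma 6 partitions $(\tau,\tau'-1]$ with total surplus at most
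$$7K\lambda\le\log(r_{\tau'-1}/r_\tau)+7K\lambda+\log R.$$
The step $(\tau'-1,\tau']$ has surplus at most $\log(r/r_{\tau'-1})+\lambda+A$. This is Lemma 4 if $r=r_{\tau'}$. Otherwise it holds because the surplus is at most $\log b$, and $br_{\tau'-1}\le k^{1/4}R\le\lfloor\sqrt k\rfloor=r$.

3. If $\tau'<t_1$, then $r\ge R$, and Lemma 5 bounds the surplus of $(\tau',t_1]$ by $\log(r_{t_1}/r)+\lambda$. If $\tau'=t_1$, then $r\le r_{t_1}$ already.

Adding these bounds gives (10).

Let $\Gamma$ be the quantity $\Gamma_{K+4}$ for this window, viewed as a function of the response. By (10), with probability at least $1-3/L$ the output satisfies
$$\Gamma\ge(t_1-t_0)\log b+\log r_{t_0}-\log r_{t_1}-E.$$
The left side is always non-negative, and the right side is always at most $2L$. So the inequality holds in expectation once $E$ is replaced by $E+6$.

Let $g$ be the sum of $\Gamma$ over all windows. The ranks telescope, and $r_0=k$, so
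$$\mathbb E_Q[g]\ge\log N-\mathbb E\log r_T-\lceil T/m\rceil(E+6).$$
Under $P$ the rewards are i.i.d., so (6) gives $\log\mathbb E_P[e^g]\le\lceil T/m\rceil(K+4)\log(3L^2)$. By (1),
$$\varepsilon\le\mathbb E\log r_T+\frac{6\log N}{\log n}\Big(E+6+(K+4)\log(3L^2)\Big).$$
The last factor is $3A+O(\log^2L)$ with an absolute implied constant, and $\log L=\log\log n$. $\square$
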